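# Diagonal Linear Networks Can Visit Superpolynomially Many Saddles, Even on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained from a small initialization often learn in stages, jumping from one saddle of the loss to the next. For diagonal linear networks the limiting sequence of saddles is known exactly, but the only general bound on its length is exponential. The closely related Lasso path has polynomial length once the data contain a little noise, and it is natural to expect the same of the saddles. We show that this is false. There are Gaussian regression problems, with sparse ground truth and covariance arbitrarily close to the identity, on which the number of saddles is $p^{\Omega(\log p/\log\log p)}$ with high probability, where $p$ is the smaller of the sample size and the dimension. The bound holds on an entire ball of inverse polynomial radius, and it persists in smoothed analysis at constant noise level. The reason is that the dynamics can measure the noise in the data and cancel it. We also show that for well-conditioned designs in dimension $d$, label noise limits the expected number of saddles to $e^{O(\sqrt d)}$, up to polynomial factors.

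## 1 Introduction

A basic question about gradient-based training is how many stages it passes through. From a small initialization, the loss often descends a staircase whose plateaus are saddle points [3, 10, 15]. The best understood example is the two-layer diagonal linear network. Pesme and Flammarion [15] proved that, as the initialization vanishes, its gradient flow converges to a process that jumps between saddles according to an explicit recursion. Coordinates can leave the model as well as enter it, so the recursion gives only an exponential bound on the number of jumps.

The recursion closely resembles the homotopy algorithm for the Lasso. The Lasso path can have exponentially many pieces [13], but such examples are fragile: a small Gaussian perturbation of the design leaves polynomially many [12, 16]. In this article, we ask whether noise likewise makes the number of saddles polynomial, and we answer in the negative. Our contributions are the following:

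- We construct in Theorem 2 a nearly isotropic regression problem with an $r$-sparse solution such that every data set whose empirical moments are within $r^{-4}$ of it satisfies
$$\#\text{saddles}\ \ge\ r^{\,c\log r/\log\log r}.$$
- We deduce superpolynomial lower bounds for Gaussian random designs, including overparameterized ones, and for the very smoothed model in which the Lasso path is polynomial (see §4).
- We prove in Proposition 3 that label noise does exclude exponentially many saddles for well-conditioned designs. In this setting, the largest typical count is therefore neither polynomial nor exponential.

A long sequence of saddles must consist mostly of very small jumps. Small jumps require gradient coordinates that are very nearly zero, and noise makes this unlikely at any *fixed* saddle. The dynamics, however, choose their saddles after seeing the noise. In our construction they choose saddles at which the noise cancels.

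Section 2 defines the dynamics and records their basic properties. Section 3 states the main result, explains the construction, and gives the upper bound. Section 4 treats random data. Complete proofs are in the appendices.

### 1.1 Relation to Prior Work

We study the limiting process of [15]. It is also the inverse scale space flow of [5, 14], so our bounds apply to the number of iterations of the adaptive inverse scale space method. Linear bounds are known under hypotheses that prevent coordinates from leaving the model, such as anti-correlated features [3], or restricted isometry together with well-separated coefficients [15]. We know of no earlier superpolynomial lower bound for random or perturbed data.

Exponential worst-case examples are known for the Lasso path [13] and for Wolfe's algorithm [7]. A superpolynomial lower bound that survives smoothing is known for policy iteration [6], by a different mechanism.

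Several ingredients of our proof come from elsewhere. We use sawtooth networks [17] for bit extraction [2], and we simulate them in a quadratic objective with geometrically decreasing signals, as in [9]. Measuring an offset and then subtracting it is the auto-zeroing technique of circuit design [8]. The trade between precision and the number of remaining variables recalls the differencing method [11]. Our upper bound combines an observation of [12], that many pieces force many nearly degenerate coordinates, with a union bound of the kind used for smoothed local search [1].

## 2 How to Think about Saddle-to-Saddle Dynamics

We define the process in §2.1 and reinterpret it as a reflected motion in §2.2. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and inequalities between vectors are entrywise.

### 2.1 Saddles vs. Lasso Solutions

Given $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, put $G=X^\top X/n$ and $q=X^\top y/n$. Up to a constant, the square loss is
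$$\mathcal L(\beta)=\tfrac12\beta^\top G\beta-q^\top\beta .$$
A diagonal linear network writes $\beta=u\odot v$ and runs gradient flow on $(u,v)$.

**Definition 1 (Saddle Path).** *Start from $s(0)=0$ and $\beta_0=0$. While $\beta(t)=\beta_i$, move $s$ with velocity $q-G\beta_i$. At the first time $t_{i+1}$ at which a moving coordinate of $s$ reaches $\pm1$, jump to*
$$\beta_{i+1}=\arg\min\{\mathcal L(\beta): s(t_{i+1})\in\partial\|\beta\|_1\}.$$
*Once the velocity vanishes, $\beta$ stays constant. We write $\mathcal J(G,q)$ for the number of jumps.*

The constraint says that $\beta_j=0$ if $|s_j|<1$, and that $s_j\beta_j\ge0$ otherwise.

We use the following result of [15]. Suppose the columns of $X$ are in general position, which holds if they are linearly independent and holds almost surely if $X$ has a density. Then the recursion is well defined and finite, and $\mathcal L(\beta_i)$ strictly decreases. Moreover, consider gradient flow from $u=\sqrt2\,\alpha\mathbf 1$, $v=0$. As $\alpha\to0$, its predictor at time $t\log(1/\alpha)$ converges to $\beta(t)$ for every $t$ other than a jump time. Every $\beta_i$ except the last corresponds to a saddle of the network loss. We assume general position from now on.

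The saddle path satisfies
$$\dot s=q-G\beta,\qquad s\in\partial\|\beta\|_1. \tag{1}$$
The Lasso with penalty $1/t$ satisfies the same relations with $s/t$ in place of $\dot s$. Thus the Lasso has no memory, whereas the saddle path stores its history in $s$. Note that multiplying $G$ or $q$ by a positive constant does not change $\mathcal J$.

### 2.2 Saddles and Reflected Motion

We call coordinates *units*, and we call $z=\mathbf 1-s$ their *slack*. As long as no slack reaches $2$, equation (1) describes a motion in the nonnegative orthant.

**Definition 2 (Trajectories).** *Let $G$ be positive definite and let $f(t)$ be a piecewise constant vector, called the field. A trajectory for $(G,f)$ consists of a continuous $z\ge0$ and a piecewise constant $\beta\ge0$ such that, except at finitely many times,*
$$\dot z=G\beta-f,\qquad z^\top\beta=0 .$$
*A unit is tight if its slack is zero.*

Trajectories exist from every initial slack, by the one-sided version of Definition 1. They can be rescaled: for $\lambda,\mu>0$, the pair $\big(z(\mu t/\lambda)/\mu,\ \beta(\mu t/\lambda)/\lambda\big)$ is a trajectory for the field $f(\mu t/\lambda)/\lambda$.

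**Lemma 1 (Properties of Trajectories).** *Let $\frac12I\preceq G\preceq2I$, and let $(z,\beta)$ be a trajectory for $(G,f)$.*

*(a) We have $\|\beta\|\le2\|f\|$.*

*(b) If $(\tilde z,\tilde\beta)$ is a trajectory for $(G,\tilde f)$, then*
$$\|z(t)-\tilde z(t)\|\le2\|z(0)-\tilde z(0)\|+2\int_0^t\|f-\tilde f\|.$$

*(c) If $G^{-1}f\ge b\mathbf 1$ throughout, with $b>0$, then $z(t)=0$ for $t\ge2\|z(0)\|/b$.*

*(d) For any set $T$ of units, $(z_T,\beta_T)$ is a trajectory for $G_{TT}$ and the net field $f_T-G_{TT^c}\beta_{T^c}$. If the units of a disjoint set $U$ stay tight and $\beta$ vanishes outside $T\cup U$, then it is also a trajectory for*
$$\big(G_{TT}-G_{TU}G_{UU}^{-1}G_{UT},\ \ f_T-G_{TU}G_{UU}^{-1}f_U\big).$$

*(e) Suppose $G_{uu}=1$. Then $\beta_u$ is either zero or the net field of $u$. While this net field is positive, $z_u$ decreases at that speed until it reaches zero. It then stays there, with $\beta_u$ equal to the net field.*

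*Parts (a), (c) and (d) also hold for the two-sided dynamics (1), with $z=\mathbf 1-s$.*

The proof is in Appendix A.1.

## 3 Main Result

### 3.1 Formal Statement

Our main result is deterministic. It allows the perturbation to be chosen by an adversary.

**Theorem 2 (Robustly Many Saddles).** *For every $\delta\in(0,1/4]$ there exist $c,r_0>0$ with the following property. For all $d\ge r\ge r_0$, there are a symmetric $\Sigma\in\mathbb R^{d\times d}$ with $\|\Sigma-I\|\le\delta$ and an $r$-sparse unit vector $\beta^*$ such that every data set with*
$$\max_{i,j}|G_{ij}-\Sigma_{ij}|\le r^{-4},\qquad \|q-\Sigma\beta^*\|_\infty\le r^{-4} \tag{2}$$
*satisfies*
$$\mathcal J(G,q)\ \ge\ r^{\,c\log r/\log\log r}.$$

We prove Theorem 2 in Appendices B and C.

### 3.2 Intuition

Suppose that a system of $k$ units, the *targets*, makes $J$ jumps whenever its field is correct to relative accuracy $\varepsilon$. We would like a larger system to run it many times. The larger system needs stronger fields, and an error of relative size $\varepsilon$ in these would overwhelm the targets. Repeating this naively loses a polynomial factor of accuracy at each level.

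We recover the lost accuracy in three steps.

1. **Measure.** A unit that is not tight integrates its field, including the error. Its slack therefore records that error.
2. **Digitize.** If a unit with slack $z$ is pushed a distance $b$ toward the wall, then $\int\beta=(b-z)_+$, and this quantity is passed to its neighbors through $G$. Fast pushes therefore evaluate a ReLU network before the errors have time to act. We use such a network to compute $O(\log r)$ binary digits of each error.
3. **Cancel.** Each digit is stored in a unit that is either tight or not. The tight ones exert a field on their target that cancels its error.

Digitization can fail near the boundary between two digit strings. We therefore run $2k$ rounds with different shifts, and each target can spoil only one of them.

One level thus multiplies the number of units by $Q=O(\log^2r)$ and the number of jumps by $k$. After $m$ levels there are $Q^m$ units and $Q^{m(m-1)/2}$ jumps.

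### 3.3 Is Theorem 2 Sharp?

We do not know the exact growth rate. However, no robust lower bound for well-conditioned designs can be exponential in the dimension.

**Proposition 3 (Upper Bound).** *Let $\kappa^{-1}I\preceq G\preceq\kappa I$. Suppose $q$ is Gaussian with covariance at least $\sigma^2I$ and $\mathbb E\|q\|^2\le1$. Then*
$$\mathbb E\,\mathcal J(G,q)\ \le\ 6\,\kappa^6\sigma^{-2}\,256^{\lceil\sqrt d\,\rceil}.$$

See Appendix A.2 for the proof.

## 4 Counting Saddles on Random Data

Condition (2) asks only for polynomial accuracy, which sampling provides. The following corollaries are proved in Appendix A.3.

### 4.1 Gaussian Designs

**Corollary 4.** *Fix $\delta\in(0,1/4]$. Suppose $p=\min(n,d)$ is sufficiently large and $\log d\le n^{1/10}$. There are $\Sigma$ with $\|\Sigma-I\|\le\delta$ and a unit vector $\beta^*$ with at most $p^{1/10}$ nonzero entries such that the following holds. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $y$ be $X\beta^*$ plus independent Gaussian noise of any variance in $[0,1]$. Then, with probability at least $1-e^{-cn^{1/5}}$,*
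$$\mathcal J\ge p^{\,c\log p/\log\log p},$$
*where $c>0$ depends only on $\delta$.*

For example, take $n=2d$ and unit label noise. Then $G$ is well conditioned with high probability, and Proposition 3 applies conditionally on $X$ after rescaling $q$. With probability tending to one, the number of saddles lies between $d^{\Omega(\log d/\log\log d)}$ and $e^{O(\sqrt d)}$.

### 4.2 The Effect of Smoothing

In the model of Li and Singer [12], we have $n\ge d$, $\|y\|=1$ and
$$X=X_0+\sigma Z/\sqrt n,\qquad \|X_0\|\le1,\quad 0<\sigma\le1,$$
where $Z$ has independent standard Gaussian entries. For every $X_0$ and $y$, the Lasso path has $O\big(n^{1.1}(d/(\eta\sigma))^6\big)$ pieces with probability $1-\eta$ [12]. In expectation it has $O\big(nd^{5/2}\sigma^{-2}(1+\log(nd/\sigma))\big)$ pieces [16].

**Corollary 5.** *There is an absolute $c>0$ such that, for all sufficiently large $d$, all $n\ge d$ and all $\sigma\in(0,1]$, some $X_0$ and $y$ in this model give $\mathcal J\ge d^{\,c\log d/\log\log d}$ with probability at least $1-e^{-cn^{1/5}}$.*

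## 5 Conclusion

Sparsity, near-isotropy and noise, even taken together, do not imply a polynomial number of saddles. This separates the training trajectory of a diagonal linear network from the Lasso path on the same random data.

Our results concern the limit of vanishing initialization. Most plateaus in the construction are extremely short, and we do not claim that they are visible at practical initialization scales. Two questions remain open: the exact rate between Theorem 2 and Proposition 3, and the number of saddles for exactly isotropic Gaussian designs.

## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 1

On an interval where $\beta_j\ne0$, the slack $z_j$ is constant. Hence $\beta^\top\dot z=0$, so $\beta^\top G\beta=\beta^\top f$. This gives (a).

Part (b) is the standard contraction property of monotone flows [4]. Write $|x|^2=x^\top G^{-1}x$, so that $\|x\|/\sqrt2\le|x|\le\sqrt2\|x\|$. Complementarity gives $(z-\tilde z)^\top(\beta-\tilde\beta)\le0$. Therefore $\frac{d}{dt}|z-\tilde z|\le|f-\tilde f|$, and we integrate.

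For (c), note that $z\ge0$ and $z^\top\beta\le0$ in both the one-sided and the two-sided dynamics. Thus
$$\tfrac12\tfrac{d}{dt}|z|^2=z^\top(\beta-G^{-1}f)\le-b\|z\|_1\le-b|z|/\sqrt2 .$$
So $|z|$ decreases at speed at least $b/\sqrt2$ until it vanishes.

The first claim of (d) is immediate. For the second, solve $\dot z_U=0$ for $\beta_U$ and substitute. Part (e) is the case $T=\{u\}$ of the first claim. $\square$

### A.2 Proof of Proposition 3

For $S\subseteq[d]$, let $\beta^S$ minimize $\mathcal L$ among vectors supported on $S$. Each $\beta_i$ equals $\beta^S$ for $S$ its own support. Since the loss strictly decreases, these supports are distinct and $\mathcal J<2^d$.

Put $\omega^S=\beta^S+q-G\beta^S$. On $S$ this vector equals $\beta^S$, and off $S$ it equals $-\nabla\mathcal L(\beta^S)$. The linear map $q\mapsto\omega^S$ has inverse $GP_S+P_{S^c}$, where $P$ denotes coordinate projection. This inverse has norm at most $2\kappa$, so $\omega^S$ is Gaussian with covariance at least $(\sigma/2\kappa)^2I$.

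Let $k=\lceil\sqrt d\rceil$ and $\theta=\sigma8^{-k}/(2\kappa)$. Any $k$ specified entries of $\omega^S$ all lie in $[-\theta,\theta]$ with probability at most $(2\kappa\theta/\sigma)^k\le8^{-d}$. There are at most $4^d$ choices of $S$ and of the entries. Hence, outside an event of probability $2^{-d}$, no $\omega^S$ has $k$ such entries. The exceptional event contributes at most $1$ to $\mathbb E\mathcal J$, and we now exclude it.

The point $\beta_{i+1}$ minimizes $\mathcal L$ over a convex set containing $\beta_i$. Thus
$$\mathcal L(\beta_i)-\mathcal L(\beta_{i+1})\ge\|\beta_i-\beta_{i+1}\|^2/(2\kappa).$$
Consider $2^k$ consecutive jumps that start at $\beta^S$, with support $S$, and reduce the loss by $D$ in total. By Cauchy–Schwarz, all the points visited are within $\sqrt{2^{k+1}\kappa D}$ of $\beta^S$.

These points have $2^k+1$ distinct supports, so at least $k$ coordinates change membership. If $j\in S$ does so, its coefficient vanishes at one of the points. If $j\notin S$ does so, its gradient vanishes at one of them. In both cases $|\omega^S_j|\le\kappa\sqrt{2^{k+1}\kappa D}$. It follows that $D>\theta^2/(2^{k+1}\kappa^3)$.

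The loss decreases by at most $\kappa\|q\|^2/2$ overall. Therefore
$$\mathcal J\le2^k\big(1+2^k\kappa^4\|q\|^2/\theta^2\big).$$
Taking expectations, and using $\sigma\le1\le\kappa$, proves the claim. $\square$

### A.3 Proofs of Corollaries 4 and 5

For Corollary 4, apply Theorem 2 with $r=\lfloor p^{1/10}\rfloor$. Each entry of $G-\Sigma$ and of $q-\Sigma\beta^*$ is an average of $n$ independent centered variables with bounded subexponential norm. By Bernstein's inequality and a union bound, (2) fails with probability at most $4d^2e^{-c'nr^{-8}}\le e^{-cn^{1/5}}$.

For Corollary 5, take $\delta=1/4$, $r=\lfloor d^{1/10}\rfloor$ and $\lambda=\sigma^2+1/2$. The eigenvalues of $\lambda\Sigma-\sigma^2I$ lie in $[1/8,1]$. Choose $X_0$ so that $X_0^\top X_0$ equals this matrix, and set
$$y=\mu X_0(X_0^\top X_0)^{-1}\Sigma\beta^* ,$$
where $\mu$ makes $\|y\|=1$. This factor is bounded above and below by positive absolute constants. We have $\mathbb E X^\top X=\lambda\Sigma$ and $\mathbb E X^\top y=\mu\Sigma\beta^*$. The same concentration bound shows that $(X^\top X/\lambda,\ X^\top y/\mu)$ satisfies (2). These rescalings do not change $\mathcal J$. $\square$

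## B Statement and Proof of the Inductive Step

### B.1 Parameters and Gadgets

Put $g=\delta/10$, and let $N$ be an integer that is sufficiently large in terms of $\delta$. We write $x\lesssim y$ if $x\le N^Cy$ for an absolute constant $C$. Set
$$R=\lceil C_1\log_2N\rceil,\qquad F=2^R,\qquad \nu=g^R/F^3,\qquad \varepsilon=\nu^{16},$$
and let $Q=(R+1)^2+4(R+8)$.

Only finitely many exponents $C$ are hidden in the estimates below, and none depends on $C_1$. We choose the absolute constant $C_1$ so large that $N^CF^{-1/2}\le1/N$ for all of them. Note that $\nu\le F^{-3}$ and $1/\nu\le N^{C(\delta)}$.

**Definition 3 (Gadgets).** *A $(k,J,\gamma)$-gadget is a triple $(A,a,w)$ in dimension $k$, with $A$ positive definite, $\|a\|,\|w\|\le1$ and $w\ge0$, that has the following property. Every trajectory on $[0,1]$ with matrix $G$ and constant field $q$ such that*
$$\|G-A\|\le\gamma,\qquad\|q-a\|\le\varepsilon,\qquad\|z(0)-w\|\le\varepsilon$$
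*has at least $J$ jumps of $\beta$ in $(0,1)$.*

**Proposition 6 (Amplification).** *Suppose $Qk\le N$ and $\nu^{19}\le\gamma\le\nu^{18}$. Given a $(k,J,2\gamma)$-gadget $(A,a,w)$ with $\|A-I\|\le8g$, there is a $(Qk,kJ,\gamma)$-gadget whose matrix $A^+$ satisfies*
$$\|A^+-I\|\le\max\{\|A-I\|,7g\}+1/N. \tag{3}$$

The essential point is that $\varepsilon$ is the same for both gadgets. The rest of this appendix proves the proposition. We use the scales
$$h=\nu^{-10},\qquad L=\frac1{\varepsilon\sqrt F},\qquad\Lambda=\frac1{N\varepsilon},\qquad\tau=\nu^{14}.$$
In particular, $L/\Lambda=N/\sqrt F$ and $L\tau\ge F^5$.

### B.2 The Converter

The *body* $B$ consists of a set $T$ of $k$ targets together with one *chain* for each $j\in T$ and $1\le i\le R$. Chain $(j,i)$ has $i$ layers of two *registers*, followed by one *bit*. Thus $|B|=(R+1)^2k$. Let $Y=B\setminus T$.

Define a symmetric matrix $H$ on $B$ as follows, with all unlisted entries zero.

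- On the targets, $H_{TT}=A+(L/\Lambda)^2aa^\top$. All other diagonal entries are $1$.
- In each layer, the first register has coupling $-g$, and the second has coupling $2g$, to both registers of the next layer. For the last layer, these couplings go to the bit.
- Each first-layer register of chain $(j,i)$ is coupled to the targets by row $j$ of $H_{TT}/(8F)$.
- Bit $(j,i)$ has coupling $8\cdot2^{-i}/h$ to target $j$.

Let $H^\circ$ be $H$ without the couplings in the last item.

**Lemma 7 (Extracting Digits).** *For each $\theta\in[0,1/F)$ there are vectors $f^{(0)},\dots,f^{(R+3)}$ of norm $\lesssim1$ with the following property. For every $\xi\in\mathbb R^B$ with $\|\xi\|\le1$ there is $x\in\mathbb R^T$, independent of $\theta$, such that*
$$|8x_j-2+\xi_j|\lesssim1/F. \tag{4}$$
*Moreover, start from $z=0$ with matrix $H^\circ$, and apply the fields $f^{(0)}+\xi,\ f^{(1)},\dots,f^{(R+3)}$ for one unit of time each. At the end, $\|z\|\lesssim1$ and every register has slack at least $1$. The slack of bit $(j,i)$ is zero if the $i$-th binary digit of $x_j+\theta$ is $0$, and otherwise equals*
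$$(g^i/F)\operatorname{dist}(x_j+\theta,\,2^{-i}\mathbb Z).$$

*Proof.* **Sensing.** Let $f^{(0)}=H^\circ(0_T,3\mathbf 1_Y)-(2\mathbf 1_T,0_Y)$. Under the field $f^{(0)}+\xi$, the trajectory has $z_Y=0$, $\beta_T=0$ and
$$\beta_Y=3\mathbf 1+H_{YY}^{-1}\xi_Y>0,\qquad \dot z_T=2\mathbf 1-\xi_T+H^\circ_{TY}H_{YY}^{-1}\xi_Y>0 .$$
Define $x=z_T(1)/8$. Since $\|H^\circ_{TY}\|\lesssim1/F$, we obtain (4).

**Lifting.** Let $f^{(1)}=(0_T,-\mathbf 1_Y)$. This raises every slack in $Y$ to $1$, with $\beta=0$.

**Reading.** Put $g_\ell=g^{\ell-1}/F$. For chain $(j,i)$, let $v_0=x_j+\theta+2^{-i-1}$, which lies in $[0,1]$. Set $f^{(2)}_T=8\sqrt k\,H_{TT}\mathbf 1$. On the first-layer registers of chain $(j,i)$, set
$$f^{(2)}=f^{(2)}_j/(8F)+g_1(\theta+2^{-i-1}),$$
and set $f^{(2)}=0$ elsewhere.

While $\beta_Y=0$, such a register has velocity $\dot z_j/(8F)-g_1(\theta+2^{-i-1})$, and the other units of $Y$ do not move. Since $\|z_T\|\lesssim1$ throughout, no unit of $Y$ becomes tight. The targets start with $\|z_T\|\le4\sqrt k$, so Lemma 1(c) brings them to zero. The first-layer registers therefore finish with slack $1-g_1v_0$.

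**Folding.** Define
$$v_\ell=v_{\ell-1}-2(v_{\ell-1}-2^{-\ell})_+=\operatorname{dist}(v_0,\,2^{1-\ell}\mathbb Z).$$
For $1\le\ell\le R$, let $f^{(\ell+2)}$ equal $1$ and $1-g_\ell2^{-\ell}$ on the first and second registers of layer $\ell$, in every chain that has this layer. Let it equal $-2$ on the targets and on earlier layers, and zero elsewhere.

Suppose inductively that layer $\ell$ starts this step with slack $1-g_\ell v_{\ell-1}$. The integrals of $\beta$ on its two registers are then $g_\ell v_{\ell-1}$ and $g_\ell(v_{\ell-1}-2^{-\ell})_+$. The next layer, or the bit, keeps positive slack and finishes at $1-g_{\ell+1}v_\ell$, as required. Each register in layer $\ell$ has $\beta\le1$, so the effect on any earlier register or target is less than $1$. Those units therefore move away from the wall at speed at least $1$ and have $\beta=0$.

**Writing.** Bit $(j,i)$ now has slack $1-g_{i+1}v_i$. Let $f^{(R+3)}$ equal $1-g_{i+1}2^{-i-1}$ on this bit, and $-2$ on all targets and registers. The registers again gain slack at least $1$. The bit finishes at $g_{i+1}(2^{-i-1}-v_i)_+$.

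Finally, the intervals on which digit $i$ equals $1$ have radius $2^{-i-1}$ and centers in $2^{1-i}\mathbb Z-2^{-i-1}$. Hence $2^{-i-1}-v_i$ equals $\operatorname{dist}(x_j+\theta,2^{-i}\mathbb Z)$ when the digit is $1$, and its negative when the digit is $0$. $\square$

### B.3 The Clock

Give the body the constant field $a_B$ equal to $6$ on targets, $0$ on registers and $h$ on bits.

The schedule has $2k$ rounds, one for each shift
$$\theta\in\Big\{0,\ \frac1{2kF},\ \dots,\ \frac{2k-1}{2kF}\Big\}.$$
Each round has the following $R+8$ phases. Triples list the components on targets, registers and bits.

| Phase | Length | Control vector |
|---|---|---|
| Reset | $5N\tau$ | $LH\mathbf 1$ |
| Sense | $1$ | $f^{(0)}-a_B$ |
| Compute $\ell$, for $1\le\ell\le R+3$ | $\nu^{12}$ | $\nu^{-12}f^{(\ell)}$ |
| Clear | $\tau$ | $L(H_{TT}\mathbf 1,\,-\mathbf 1,\,0)$ |
| Load | $\tau$ | $L(-w,\,-\mathbf 1,\,0)$ |
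| Run | $3\tau$ | $L(a,\,-\mathbf 1,\,0)$ |

Every phase is preceded by a gap of length $\tau$, except that the gap before Clear has length $\nu^{11}$. We add a final gap of length $\tau$. The total length is $\Theta\le3k\le N$. Write $[t_\phi,t'_\phi]$ for the scheduled interval of phase $\phi$ and $c_\phi$ for its control vector. Note that $\|c_\phi\|\lesssim L$.

For each phase, add a *starter* $p_\phi$ and a *stopper* $o_\phi$, both with diagonal entry $1$. They have coupling $g$ to each other, and the starter has coupling $-c_\phi/\Lambda$ to the body. This extends $H$ to a matrix $A^+$ of size $Qk$.

The matrix $A^+$ is block diagonal up to entries of size $\lesssim F^{-1/2}$, with blocks given by $A$, the chains and the clock pairs. Within a chain or a pair, off-diagonal absolute row sums are at most $7g$. This proves (3).

Let $K=3/g$ and $\psi_\phi(t)=K\Lambda t-g\Lambda(t-t_\phi)_+$. Define a field $a^+$ and an initial slack $w^+$ by

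| | Body | Starter $p_\phi$ | Stopper $o_\phi$ |
|---|---|---|---|
| $a^+$ | $a_B$ | $\Lambda$ | $K\Lambda$ |
| $w^+$ | $0$ | $\Lambda t_\phi$ | $\psi_\phi(t'_\phi)$ |

For $N\ge K^2$ we have $\|a^+\|\le1/\varepsilon$ and $\|w^+\|\le\Theta/\varepsilon$. Our new gadget is $(A^+,\varepsilon a^+,\varepsilon w^+/\Theta)$.

After rescaling, it suffices to find $kJ$ jumps in any trajectory on $[0,\Theta]$ with
$$\|G-A^+\|\le\gamma,\qquad q=a^+ +\xi,\quad\|\xi\|\le1,\qquad\|z(0)-w^+\|\le N .$$
Fix such a trajectory. By Lemma 1(a), $\|\beta\|\le4/\varepsilon$. It is therefore also a trajectory for the unperturbed matrix $A^+$ and the field $a^++\xi+\eta(t)$, where
$$\eta=(A^+-G)\beta,\qquad\|\eta\|\le4\nu^2. \tag{5}$$
We use this description until Step 5 below. In it, the body has matrix $H$ and a net field that we denote by $f_B$.

**Lemma 8 (Accuracy of the Clock).** *For each phase $\phi$, the coefficient $\beta_{p_\phi}$ is positive exactly on an interval whose endpoints are within $\tau/4$ of $t_\phi$ and $t'_\phi$. The stopper first becomes tight at the end of this interval and remains tight. On the interval,*
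$$f_B=a_B+\xi_B+\eta_B+\lambda(t)c_\phi,\qquad|\lambda-1|\le\min\Big\{\frac1{10},\ \frac2\Lambda+\frac{\|c_\phi\|\|\beta_B\|}{\Lambda^2}\Big\}, \tag{6}$$
$$\|\beta_B\|\le2\|f_B\|\le4\|a_B+c_\phi\|+6. \tag{7}$$
*Between these intervals, the same formulas hold with $c_\phi=0$.*

*Proof.* The net field of a clock pair is $(\Lambda+\Delta_p,\ K\Lambda+\Delta_o)$, where
$$\Delta_p=\xi_p+\eta_p+c_\phi^\top\beta_B/\Lambda,\qquad\Delta_o=\xi_o+\eta_o .$$
Since $\|\beta\|\le4N\Lambda$ and $\|c_\phi\|/\Lambda\lesssim F^{-1/2}$, both errors are at most $\Lambda/10$ in absolute value.

By Lemma 1(e), $\beta_p\le1.1\Lambda$, so the stopper always has net field at least $(K-1)\Lambda$. It therefore becomes tight once and stays tight. From then on, the starter has net field at most $1.1\Lambda-g(K-1)\Lambda<0$, so $\beta_p=0$. Before then, the starter has positive net field $\Lambda+\Delta_p$.

Let
$$D(t)=N+\max_u\int_0^t|\Delta_u|,$$
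with the maximum taken over clock units. Let $t_*$ be the first time that $D$ reaches $\Lambda\tau/4$, or $\Theta$ if there is no such time. To describe the pairs up to $t_*$, we may continue them with $\Delta=0$ afterwards. Write $D=D(t_*)$.

Until the stopper is tight,
$$\int_0^t\beta_p=\Big(\int_0^t(\Lambda+\Delta_p)-z_p(0)\Big)_+ .$$
The right side becomes positive within $D/\Lambda$ of $t_\phi$, and it differs from $\Lambda(t-t_\phi)_+$ by at most $D$. Consequently, $z_o(t)$ is within $2D$ of $\psi_\phi(t'_\phi)-\psi_\phi(t)$. Since $\psi_\phi$ has slope at least $2\Lambda$, the stopper becomes tight within $D/\Lambda$ of $t'_\phi$.

Up to $t_*$, the intervals are therefore as claimed, and in particular disjoint. Equation (6) follows with $\lambda=\beta_p/\Lambda$. Using $\|c_\phi\|\le\Lambda/4$ and Lemma 1(a), it implies
$$\|f_B\|\le\|a_B+c_\phi\|+\tfrac52+\tfrac18\|f_B\|,$$
which gives (7).

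We now integrate (7) up to $t_*$. The Sense and Compute phases contribute $\lesssim1$, the gaps contribute $\lesssim h\nu^{11}=\nu$, and the other phases contribute $\lesssim L\tau$. Hence
$$\frac{D(t_*)}{\Lambda\tau}\lesssim\frac1{\Lambda\tau}+\frac{L^2}{\Lambda^2}\lesssim\frac1F .$$
Thus $D(t_*)<\Lambda\tau/4$, which forces $t_*=\Theta$. $\square$

From now on, the name of a phase refers to its actual interval, as given by Lemma 8, unless we say "scheduled".

### B.4 Analysis of a Round

Apply Lemma 7 to $\xi_B$ to obtain $x$, which is the same in every round. Call a round *good* if
$$\operatorname{dist}(x_j+\theta,\,F^{-1}\mathbb Z)\ge\frac1{4kF}\qquad\text{for all }j\in T.$$
The shifts are equally spaced modulo $1/F$, so each $j$ excludes at most one of them. At least $k$ rounds are good. We show that each good round contains $J$ jumps.

**Step 1: Reset erases the body.** We claim that $z_B=0$ at the end of every Reset, whether or not the round is good.

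At the start of Reset, $\|z_B\|\le NL\tau$. For the first round this follows from Lemma 1(b) and $\|z_B(0)\|\le N$. For later rounds, compare with the zero trajectory from the end of the previous Reset. During Clear, Load and Run, which last at most $7\tau$ in total, (6) gives $\|f_B\|\le3\sqrt NL$. The remaining integral of $\|f_B\|$ is $\lesssim1$ by (7).

During Reset, $H^{-1}f_B\ge(L/2)\mathbf 1$. Its length exceeds $4N\tau$, so Lemma 1(c) proves the claim.

**Step 2: The digits are computed.** Let $t_1$ be $\tau/4$ after the scheduled end of the last Compute phase. From the end of Reset to $t_1$, regard the body as a trajectory for $H^\circ$ with field $f_B-(H-H^\circ)\beta_B$.

We compare it with the trajectory for $H^\circ$ whose field is $f^{(0)}+\xi_B$ on the scheduled Sense interval, $\nu^{-12}f^{(\ell)}$ on the scheduled Compute intervals, and zero elsewhere. By rescaling, this trajectory ends in the state described in Lemma 7.

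In this period, $\|c_\phi\|\lesssim\nu^{-12}$, and (7) gives $\int\|\beta_B\|\lesssim1$. The integrated difference between the two fields has five sources:

- The term $\eta_B$ contributes $\lesssim\nu^2$, by (5).
- The term $(H-H^\circ)\beta_B$ contributes $\lesssim1/h$.
- The displaced endpoints contribute $\lesssim\tau\nu^{-12}=\nu^2$.
- The field $a_B+\xi_B$ outside the scheduled Sense interval contributes $\lesssim h\nu^{12}=\nu^2$.
- The terms $(\lambda-1)c_\phi$ contribute $\lesssim\nu^4+\nu^8\int\|\beta_B\|$, by (6).

By Lemma 1(b), the two states at $t_1$ differ by $\lesssim\nu^2$. Thus $\|z_T\|\lesssim1$, and each register has slack at least $1/2$. A bit with digit $0$ has slack $\lesssim\nu^2$. A bit with digit $1$ has slack at least $10\nu$, because in a good round its ideal slack is at least $g^R/(4kF^2)=F\nu/(4k)$.

**Step 3: The digits cancel the error.** Consider the period from $t_1$ to the end of Run. Its length is at most $2\nu^{11}$. By (7), $\|\beta_B\|\lesssim L$ during phases and $\|\beta_B\|\lesssim h$ during gaps.

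As long as no register is tight, the net field of each bit differs from $h$ by
$$\lesssim1+L/h\lesssim\nu^4h. \tag{8}$$
In particular, it lies in $[h/2,2h]$.

During gaps, a register loses slack $\lesssim h\nu^{11}=\nu$ in total. During phases, it is pushed away from the wall with strength at least $0.9L$, while all other contributions to its velocity are $\lesssim L/F+h$. Hence no register becomes tight, and (8) holds throughout.

Each bit loses at most $4\nu$ of slack in this period, so bits with digit $1$ never become tight. At least $\nu^{11}/2$ time passes before Clear, which suffices to use up slack $\nu/4$. Bits with digit $0$ are therefore tight from the start of Clear to the end of Run.

Let $Z_j$ be the set of $i\le R$ for which digit $i$ of $x_j+\theta$ is $0$. Then $\big|\sum_{i\in Z_j}2^{-i}-(1-x_j)\big|\le2/F$. Together with (4), this gives the cancellation
$$\Big|\,6+\xi_j-8\sum_{i\in Z_j}2^{-i}\Big|\lesssim\frac1F. \tag{9}$$
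By (5), (8) and (9), the net field of the targets from Clear through Run is
$$\lambda(t)(c_\phi)_T+\rho(t),\qquad\|\rho\|\lesssim1/F, \tag{10}$$
with $c_\phi=0$ in the gaps.

**Step 4: The old gadget is initialized.** During Clear, multiplying the field (10) by $H_{TT}^{-1}$ gives a vector that is at least $(L/2)\mathbf 1$. The initial slack is $\lesssim1$, and the phase lasts at least $\tau/2$. Lemma 1(c) gives $z_T=0$ at its end.

From then until Run, compare with the trajectory obtained by deleting $\rho$. Since $w\ge0$, that trajectory has $\beta=0$ and ends at $\mu w$, where
$$\mu=L\int_{\rm Load}\lambda\ \in\ [0.45L\tau,\ 1.65L\tau].$$
By Lemma 1(b), at the start of Run,
$$\|z_T/\mu-w\|\lesssim\frac{\tau}{F\mu}\lesssim\frac{\varepsilon}{\sqrt F}. \tag{11}$$

**Step 5: The old gadget runs.** We return to the actual matrix $G$ and the constant field $q$. Let $U$ consist of the starter of this Run, all earlier stoppers, and the bits with digit $0$. Throughout Run, these units are tight and $\beta$ vanishes outside $T\cup U$. By Lemma 1(d), the targets follow a trajectory for the *constant* pair
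$$\widehat G=G_{TT}-G_{TU}G_{UU}^{-1}G_{UT},\qquad\widehat q=q_T-G_{TU}G_{UU}^{-1}q_U .$$

By construction, $A^+_{UU}=I$ and $\|A^+_{TU}\|\le1/10$. Hence $\widehat G$ is within $3\gamma/2$ of $H_{TT}-A^+_{TU}A^+_{UT}$. In the last product, the starter contributes $(L/\Lambda)^2aa^\top$, which cancels the extra term in $H_{TT}$. The bits contribute $\lesssim h^{-2}=\nu^{20}$, and the stoppers contribute nothing. Since $\gamma\ge\nu^{19}$,
$$\|\widehat G-A\|\le2\gamma. \tag{12}$$

Similarly, $\widehat q$ differs from $q_T-A^+_{TU}q_U$ by $\lesssim\gamma/\varepsilon\le\nu^2$. The starter $p$ contributes $\lambda_0La$ to this vector, where $\lambda_0=1+\xi_p/\Lambda\in[0.9,1.1]$. The remaining terms sum to $\lesssim1/F$, by (9). Therefore
$$\Big\|\frac{\widehat q}{\lambda_0L}-a\Big\|\lesssim\frac1{FL}=\frac\varepsilon{\sqrt F}. \tag{13}$$

Divide the slack by $\mu$ and the field by $\lambda_0L$. By (11)–(13) and our choice of $C_1$, the targets meet the hypotheses of the $(k,J,2\gamma)$-gadget. One unit of rescaled time has length $\mu/(\lambda_0L)<2\tau$, while Run lasts at least $2.5\tau$. So $\beta_T$ jumps at least $J$ times during Run.

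There are at least $k$ good rounds, which proves Proposition 6. $\square$

## C Proof of Theorem 2

**Iterating the construction.** The scalar triple $(1,1,1/2)$ is a $(1,1,\nu^{18})$-gadget. Apply Proposition 6 a total of $m=\lfloor\log N/\log Q\rfloor$ times. The matrix tolerance stays above $2^{-m}\nu^{18}\ge\nu^{19}$. By (3), the distance to the identity stays below $7g+m/N\le8g$.

We obtain a $(k,J,\nu^{19})$-gadget $(A,a,w)$ with $k=Q^m\le N$. Since $Q=O(\log^2N)$,
$$J=Q^{m(m-1)/2}\ \ge\ \exp\big(c\log^2N/\log\log N\big). \tag{14}$$
It remains to start this gadget from $s=0$, where every slack equals $1$.

**The instance.** Let $M=\lceil\nu^{-20}\rceil$. Since $1/\nu\le N^{C(\delta)}$, we can take $N=\lfloor r^{c(\delta)}\rfloor$ with $k+2M\le r$.

The *core* consists of the gadget's units $T$ and two groups $U_1,U_2$ of $M$ units each. Put $t_1=1$, $t_2=1.1$ and
$$f_0=5\sqrt k\,A\mathbf 1,\qquad c_1=-w-f_0,\qquad c_2=a+w .$$
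Let $\Sigma$ equal $A$ on $T$ and the identity on the other $d-k$ coordinates, with coupling $-t_ic_i/M$ between $T$ and each unit of $U_i$. These couplings have operator norm $\lesssim M^{-1/2}$, so $\|\Sigma-I\|\le\delta$.

Let $\bar q$ equal $f_0$ on $T$, $1/t_i$ on $U_i$, and zero outside the core. Then $\beta^*=\Sigma^{-1}\bar q/\|\Sigma^{-1}\bar q\|$ is an $r$-sparse unit vector. Also $\|\bar q\|\le10N+\sqrt{2M}\le r/2$.

Suppose that $(G,q)$ satisfies (2). Multiply $q$ by $\|\Sigma^{-1}\bar q\|\le r$, which does not change $\mathcal J$. Now $\|q-\bar q\|_\infty\le r^{-3}$.

**Only the core is active.** While $\beta$ is supported on the core, Lemma 1(a) gives $\|\beta\|\le2r$. Every other coordinate then satisfies
$$|\dot s_j|\le r^{-3}+r^{-4}\|\beta\|_1<1/4 .$$
None of these coordinates reaches $\pm1$ before time $2$, so we may restrict attention to the core.

On the core, $\|G-\Sigma\|$ and $\|q-\bar q\|$ are at most $M^{-2}$, and $\|\beta\|\lesssim\sqrt M$. We may therefore regard the process as having matrix $\Sigma$ and a field within $1/M$ of $\bar q$.

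**The two groups arrive on time.** The average of $|\beta_u|$ over either group is $\lesssim1$. Hence the net field of $T$ is $\lesssim1$, and so is $\|\beta_T\|$. The net field of each $u\in U_i$ therefore equals $1/t_i$ up to an error $\lesssim1/M$. Up to errors of this size, $s_u$ reaches $1$ at time $t_i$ and stays there with $\beta_u=1/t_i$.

It follows that the net field of $T$ is within $\lesssim1/M$ of
$$f_0\ \text{ on }[0,1],\qquad-w\ \text{ on }[1,1.1],\qquad a\ \text{ on }[1.1,2],$$
except on intervals of length $\lesssim1/M$ around $t_1$ and $t_2$, where it is $\lesssim1$.

**The gadget runs.** The two-sided form of Lemma 1(c), with $b=4\sqrt k$, gives $z_T(1/2)=0$. From then on, $T$ follows a one-sided trajectory as long as its slacks stay below $2$.

Compare it with the trajectory for the exact fields displayed above. That trajectory stays at zero until time $1$, reaches $w/10$ at time $1.1$, and has norm at most $0.6$ until time $1.3$. By Lemma 1(b), the actual slack stays within $\lesssim1/M$ of it. In particular, no slack reaches $2$ by time $1.3$.

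When the last unit of $U_2$ becomes tight, we thus have $\|10z_T-w\|\lesssim1/M$. Eliminate $U_1\cup U_2$ using Lemma 1(d). The resulting matrix is within $\lesssim1/M$ of $A$. The resulting constant field is within $\lesssim1/M$ of $f_0+c_1+c_2=a$.

Since $1/M\le\nu^{20}$, all three errors are below $\nu^{19}$. By Definition 3, there are at least $J$ jumps in the next $1/10$ unit of time. Combining (14) with $N=\lfloor r^{c(\delta)}\rfloor$ completes the proof. $\square$
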